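\documentclass[a4paper]{article}
\usepackage[authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mdframed}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\AM}{\mathsf{M}}
\newcommand{\GM}{\mathsf{G}}
\newcommand{\LW}{\Lambda^{\mathrm{WLS}}_{m,k}}
\newcommand{\LG}{\Lambda^{\mathrm{GLS}}_{m,k}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2.}\ }

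\title{Between interpolation and projection:\\
the optimal Lebesgue constant of polynomial least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For univariate polynomial spaces of dimension $m$, the best Lebesgue constant is
asymptotically $\frac2\pi\ln m$ for interpolation and $\frac4{\pi^2}\ln m$ for
arbitrary linear projections. We study the range in between: regression on at
most $m+k$ points, for trigonometric polynomials on the circle and algebraic
polynomials on an interval, in the unweighted sup-norm.

For $1\le k\le m$ we prove that the smallest Lebesgue constant of weighted least
squares, over all points and all weights, is
\[
\tfrac2\pi\ln\tfrac mk+\tfrac4{\pi^2}\ln k+\bigO(\ln\ln m).
\]

Generalized least squares does better. Up to the same error, it gains an amount
of order $\min\{\ln k,\ln\frac mk\}$. For $k=\lfloor m^\alpha\rfloor$ with
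$0<\alpha<1$, weighted least squares is therefore not asymptotically optimal on
any design, and on the circle equispaced points are not optimal either. For
fixed $\alpha$ we only bound the optimal coefficient of $\ln m$. As
$\alpha\to0$, both bounds equal $\frac2\pi(1-\alpha)+o(\alpha)$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

A linear regression that reproduces its model space can inflate the best uniform
approximation error by the factor $1+\Lambda$, where $\Lambda$ is its Lebesgue
constant. \citet{benning} builds error bounds for statistical regression on this
fact. He proves that least squares on the standard Fourier and Chebyshev grids
has $\Lambda\le\frac2\pi\ln m+\bigO(1)$ for every sample size $n\ge m$. This is
sharp for $n=m$, and he expects the smaller constant of $L^2$-projection for
$n\gg m$. Behind these bounds lies a design question. Given $m+k$ evaluations,
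where should they be placed, how should they be combined, and how small does
$\Lambda$ become?

\paragraph*{Our contributions.}
For trigonometric and for algebraic polynomials in one variable, we
\begin{itemize}[nosep]
\item answer this question for weighted least squares at every sample size, up
to $\bigO(\ln\ln m)$ (Thm.~\ref{thm:wls}),
\item prove a lower bound for all linear regressions, which shows that
$m^{1-o(1)}$ additional points are needed to reach the constant $4/\pi^2$
(Thm.~\ref{thm:gls} (i)),
\item construct regressions that beat every weighted least squares design at
leading order when $k=\lfloor m^\alpha\rfloor$ and $0<\alpha<1$
(Thm.~\ref{thm:gls} (ii)),
\item match the general lower bound to first order as $\alpha\to0$
(Thm.~\ref{thm:gls} (iii)).
\end{itemize}
We do not determine the optimal coefficient among all linear regressions for a
fixed $\alpha\in(0,1)$.

\paragraph*{Related work.}
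Both ends of the range are classical. \citet{erdos} proved
$\Lambda\ge\frac2\pi\ln m-\bigO(1)$ for algebraic interpolation. The optimal
interpolation points were characterized by \citet{kilgore} and
\citet{deboorpinkus}, and on the circle they are equispaced. \citet{tao}
recently obtained the constant $2/\pi$ on every subinterval. Like his work, ours
combines Bernstein-type inequalities with the behavior of the node polynomial
off the real axis.

At the other end, Fourier projection is minimal by the theorem of Lozinski
\citep[Ch.~9]{devore}, and \citet{petras} showed that $4/\pi^2$ is also the
optimal constant for algebraic polynomials.

With $k$ additional points, \citet{olevskii} give lower bounds of order
$\ln\frac mk$ for sup-norm sampling inequalities, without the sharp constant.
For arbitrary model spaces, \citet{krieg} obtain $\Lambda\in\bigO(\sqrt m)$ from
$2m$ points. We know of no earlier result that finds the leading constant over
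all designs for $k=\lfloor m^\alpha\rfloor$, or that separates weighted from
generalized least squares for these model spaces. The upper bound in
Theorem~\ref{thm:wls} is an elementary estimate of discrete Fourier sums. The
new part of that theorem is the lower bound.

\paragraph*{Reader's guide.}
Section~\ref{sec:reg} fixes notation and Section~\ref{sec:bounds} states the
results. Section~\ref{sec:tools} collects the tools for the lower bounds, and
Section~\ref{sec:design} describes the designs behind the upper bounds. The
longer proofs are in Appendix~\ref{sec:proofs}.

\section{Regression}\label{sec:reg}

We treat two model spaces $\Phi$ of dimension $m\ge3$. In the \emph{Fourier
setting}, $m$ is odd and $\Phi$ consists of the real trigonometric polynomials
of degree at most $\frac{m-1}2$ on $\T=\R/2\pi\mathbb Z$. In the \emph{algebraic
setting}, $\Phi$ consists of the real polynomials of degree less than $m$ on
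$[-1,1]$.

\begin{definition}[Regression and Lebesgue constant]
A \emph{regression} on distinct points $x_1,\dots,x_n$ of the domain is a map
$\mathrm Pf=\sum_jf(x_j)\ell_j$ with $\ell_j\in\Phi$ and $\mathrm Pp=p$ for all
$p\in\Phi$. Its \emph{Lebesgue constant} is
\[
\Lambda(\mathrm P)=\sup_x\sum_{j=1}^n|\ell_j(x)|.
\]
It is \emph{generalized least squares} (GLS) if $\mathrm Pf$ minimizes a fixed
positive definite quadratic form in the residuals $f(x_j)-p(x_j)$ over
$p\in\Phi$. It is \emph{weighted least squares} (WLS) if this form is diagonal,
and \emph{ordinary least squares} (OLS) if the weights are also equal.
\end{definition}

Repeated points can be merged and points of weight zero can be removed, so
allowing them would not improve the Lebesgue constant.

\begin{remark}[Every regression is GLS]
The matrix $H=(\ell_j(x_l))_{l,j}$ is idempotent, and $\mathrm P$ is GLS for the
positive definite matrix $H^{\mathsf T}H+(I-H)^{\mathsf T}(I-H)$.
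\end{remark}

\begin{definition}[Optimal Lebesgue constants]
For $k\ge1$, let $\LG$ be the infimum of $\Lambda(\mathrm P)$ over all
regressions on at most $m+k$ points. Let $\LW$ be the infimum over the WLS
regressions among them. We write
\[
a=\frac2\pi\ln\frac m{\min\{k,m\}}
\qquad\text{and}\qquad
b=\frac2\pi\ln\min\{k,m\}.
\]
\end{definition}

The sum $a+b=\frac2\pi\ln m$ is the cost of interpolation. On the circle, $a$
comes from the points within distance $1/k$ of $x$, and $b$ from those further
away. Implied constants are absolute unless we say otherwise.

\section{Bounds on the Lebesgue constant}\label{sec:bounds}

\subsection{Weighted least squares}

\begin{mdframed}
\begin{theorem}[Optimal weighted least squares]\label{thm:wls}
In both settings and for all $k\ge1$,
\[
\LW=a+\tfrac2\pi b+\bigO(\ln\ln m).
\]
If $k\le m/\ln m$, then OLS on $m+k$ equispaced points, respectively on the
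zeros of the Chebyshev polynomial of degree $m+k$, has Lebesgue constant at most
$a+\frac2\pi b+\bigO(1)$.
\end{theorem}
\end{mdframed}

The lower bound makes no assumption on the points or the weights. In particular,
it does not require exact quadrature or a well-conditioned Gram matrix.

\subsection{Generalized least squares}

\begin{mdframed}
\begin{theorem}[Bounds for generalized least squares]\label{thm:gls}
The following hold in both settings.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Lower bound.} For all $k\ge1$ and $\psi\in[0,\frac\pi2]$,
\[
\LG\ge\frac{a+b\sin\psi}{\cos\psi+\psi\sin\psi}-\bigO(\ln\ln m).
\]
\item \textbf{Strict gain.} There is an absolute constant $c>0$ such that, for
$1\le k\le m/\ln m$,
\[
\LG\le a+\tfrac2\pi b-c\min\{a,b\}+\bigO(1).
\]
\item \textbf{Few additional points.} For every $\varepsilon>0$ there are
$\alpha_\varepsilon>0$ and $C_\varepsilon<\infty$ such that, for
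$1\le k\le m^{\alpha_\varepsilon}$,
\[
\LG\le a+\varepsilon b+C_\varepsilon.
\]
\end{enumerate}
\end{theorem}
\end{mdframed}

The choices $\psi=0$ and $\psi=\frac\pi2$ in (i) give the main terms $a$ and
$\frac2\pi(a+b)$. Since $a\in\bigO(\ln\ln m)$ for $k>m/\ln m$, we obtain for all
$k\ge1$
\[
c\min\{a,b\}-\bigO(\ln\ln m)\le\LW-\LG\le\tfrac2\pi\min\{a,b\}+\bigO(\ln\ln m).
\]

\begin{corollary}[Polynomially many additional points]\label{cor:alpha}
Fix $\alpha\in(0,1)$ and let $k=\lfloor m^\alpha\rfloor$. In both settings,
\[
\frac4{\pi^2}<\liminf_{m\to\infty}\frac{\LG}{\ln m}
\le\limsup_{m\to\infty}\frac{\LG}{\ln m}
<\lim_{m\to\infty}\frac{\LW}{\ln m}
=\frac2\pi(1-\alpha)+\frac4{\pi^2}\alpha.
\]
As $\alpha\to0$, the $\liminf$ and the $\limsup$ both equal
$\frac2\pi(1-\alpha)+o(\alpha)$.
\end{corollary}
\begin{proof}
Choose $\psi\in(0,\frac\pi2)$ with $\psi/\cos\psi=\alpha/(1-\alpha)$. By
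Theorem~\ref{thm:gls} (i), the $\liminf$ is at least
$\frac2\pi(\psi+\cos\psi)^{-1}$, and $\psi+\cos\psi<\frac\pi2$. The other claims
follow directly from the two theorems.
\end{proof}

\begin{corollary}[Equispaced points are not optimal]
In the Fourier setting, fix $\alpha\in(0,1)$ and let
$k=\lfloor m^\alpha\rfloor$. There is $c_\alpha>0$ such that, for large $m$,
every regression on an equispaced grid of at most $m+k$ points has Lebesgue
constant at least $\LG+c_\alpha\ln m$.
\end{corollary}
\begin{proof}
Let the grid have $n\ge m$ points. As in Lozinski's argument, average the
conjugates of $\mathrm P$ under the $n$ rotations of the grid. This does not
increase $\Lambda$, and the result commutes with these rotations. It therefore
annihilates every frequency that is not congruent modulo $n$ to a frequency of
$\Phi$, so it is OLS. Now apply Corollary~\ref{cor:alpha}.
\end{proof}

\begin{remark}[Stochastic error]
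The regressions constructed for Theorem~\ref{thm:gls} (ii) and (iii) satisfy
$\sup_x\sum_j\ell_j(x)^2\le C$ by \eqref{eq:decay}. Here $C$ is absolute in (ii)
and depends on $\varepsilon$ in (iii). For uncorrelated noise of equal variance,
their maximal pointwise variance is thus within a constant factor of that of OLS
on the standard grid.
\end{remark}

\begin{remark}[Constants]
The constants $c$ and $\alpha_\varepsilon$ from our proofs are small. The gain
is asymptotic, and we make no claim about its size for moderate $m$.
\end{remark}

\section{Tools for the lower bounds}\label{sec:tools}

\subsection{Kernel representation}

Let $\cT_d$ be the space of real-valued linear combinations of $e^{i\xi x}$ with
$\xi\in\{-\frac d2,-\frac d2+1,\dots,\frac d2\}$. It has dimension $d+1$, and
$\Phi=\cT_{m-1}$ in the Fourier setting. For $q\in\cT_d+i\cT_d$, let $\hat q$ be
the polynomial of degree at most $d$ with $\hat q(e^{ix})=e^{idx/2}q(x)$.

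\begin{lemma}[Kernel representation]\label{lem:kernel}
Let $x_1,\dots,x_n$ be distinct, where $n=m+k$ and $k\ge0$. In the Fourier
setting, put $\omega(x)=\prod_j2\sin\frac{x-x_j}2$. The regressions on these
points are exactly those given by
\begin{equation}\label{eq:ell}
\ell_j(x)=\frac{Q(x,x_j)}{2\omega'(x_j)\sin\frac{x-x_j}2},
\qquad Q\in\cT_m\otimes\cT_k,\quad Q(x,x)=\omega(x).
\end{equation}
In the algebraic setting, the same holds with $\omega(x)=\prod_j2(x-x_j)$, with
denominator $\omega'(x_j)(x-x_j)$, and with $Q(x,y)$ a real polynomial of degree
at most $m$ in $x$ and at most $k$ in $y$.
\end{lemma}

The next lemma is the only property of WLS that the lower bound uses. It follows
from the Christoffel--Darboux formula and the duality of orthogonal polynomials
on a finite set \citep{deboorsaff,borodin}.

\begin{lemma}[The WLS kernel has rank at most two]\label{lem:rank}
For a WLS regression on exactly $m+k$ points with $k\ge1$, there is a nowhere
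vanishing real-analytic $\R^2$-valued function $F=(F_1,F_2)$ such that
$Q(x,\cdot)\in\operatorname{span}\{F_1,F_2\}$ for all $x$. The ratio $F_2/F_1$
is a nonconstant rational function of $e^{iy}$ in the Fourier setting, and of
$y$ in the algebraic setting. It maps the unit disc, respectively the upper
half-plane, into the upper or the lower half-plane.
\end{lemma}

\subsection{Two inequalities}

Let $\Poi_r(t)=\sinh r/(\cosh r-\cos t)$ be the Poisson kernel at radius
$e^{-r}$. The first inequality replaces a sum over arbitrary points by the value
of an analytic function. It spares us any study of how the points are
distributed.

\begin{lemma}[Poisson bound]\label{lem:poisson}
Let $\omega(x)=\prod_{j=1}^n2\sin\frac{x-y_j}2$ have distinct zeros in $\T$. Let
$0\le d<n$, $r>0$ and $z=e^{-r+ix}$, and put
\[
\nu=\sum_j\frac{\delta_{y_j}}{2|\omega'(y_j)|},\qquad
w_r(x)=\frac1{2|\hat\omega(z)|}.
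\]
Then
\[
\int\Poi_r(x-y)|q(y)|\,\nu(dy)\ge(1-e^{-(n-d)r})\,w_r(x)\cdot
\begin{cases}
|\hat q(z)|&\text{for }q\in\cT_d+i\cT_d,\\
e^{-dr/2}|q(x)|&\text{for }q\in\cT_d.
\end{cases}
\]
\end{lemma}

The second inequality produces the factor $\frac2\pi$ in front of $b$. The
\emph{zonoid} of an integrable random vector $U\in\R^2$ is the symmetric convex
set $Z$ with support function $h_Z(\gamma)=\E|\langle\gamma,U\rangle|$. If $Z$
has interior points, $\|\cdot\|_Z$ denotes the norm with unit ball $Z$.

\begin{lemma}[Zonoid inequality]\label{lem:zonoid}
Let $U=(U_1,U_2)$ be integrable and almost surely nonzero, and assume that its
zonoid $Z$ has interior points. If the law of $U_2/U_1$ has total variation
distance $\epsilon$ from a nondegenerate Cauchy law, then
\[
\E\ln\|U\|_Z\le\ln\tfrac\pi2+3\sqrt\epsilon.
\]
\end{lemma}

The rational maps of Lemma~\ref{lem:rank} send harmonic measure to Cauchy laws
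\citep[cf.][]{letac}. This is why Lemma~\ref{lem:zonoid} applies to WLS at every
scale.

\section{Strategies for regression design}\label{sec:design}

\subsection{Modulated grids}

We displace an equispaced grid so that its node polynomial acquires a slowly
varying amplitude $1/w$, as in the classical Bernstein--Szeg\H{o} construction.
The function $w$ then acts as a weight in the Lebesgue function.

\begin{lemma}[Modulated grids]\label{lem:grid}
Let $B\ge1$, let $m$ be odd and large enough in terms of $B$, and let
$1\le k\le Bm/\ln m$. Assume the following.
\begin{itemize}[nosep]
\item $G\in C^1(\T;\mathbb C)$ has only nonnegative frequencies, with $|G|\le B$
and $|G'|\le Bk$.
\item $g(x,y)$ is a complex trigonometric polynomial with $x$-frequencies in
$[0,Bk]$ and $y$-frequencies in $[0,k]$, with $|g|\le B$ and $g(x,x)=1$.
\end{itemize}
Put $w=|e^{-G}|$. Then some Fourier regression on $m+k$ points satisfies
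\[
\Lambda\le\sup_{x,\phi}\Bigl[a|\cos\phi|+\int_{1/k\le|t|\le1}
\frac{w(x-t)}{w(x)}\bigl|\Re\bigl(e^{i\phi+ikt/2}g(x,x-t)\bigr)\bigr|
\frac{dt}{\pi|t|}\Bigr]+C_B.
\]
If $G$ has real Fourier coefficients, the points are symmetric under
$x\mapsto-x$. For $G=0$ and $g=1$, the regression is OLS on the zeros of
$\cos\frac{(m+k)x}2$.
\end{lemma}

\subsection{Multiscale designs}

Unlike WLS, a general regression may use a different kernel $g$ for each range
of distances $|x-y|$. Changing the kernel a bounded number of times costs only a
constant.

Fix $N\ge1$ and let $\theta=(\theta_0,\dots,\theta_N)\in\T^{N+1}$. For a
function $f(\theta,\theta')$, let $\langle f\rangle_l(\theta)$ be its average
over $\theta_0',\dots,\theta_l'$, with $\theta_j'=\theta_j$ for $j>l$. We order
$\mathbb Z^{N+1}$ lexicographically by $\preceq$.

\begin{definition}[Admissible kernels]
Complex trigonometric polynomials $g_0,\dots,g_{N-1}$ in $(\theta,\theta')$ are
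\emph{admissible} if, for each $l$,
\begin{enumerate}[label=(G\arabic*),nosep]
\item every monomial $e^{i(\mathbf n\cdot\theta+\mathbf n'\cdot\theta')}$ of
$g_l$ has $0\preceq\mathbf n$ and $0\preceq\mathbf n'\preceq(2,0,\dots,0)$,
\item the terms of $g_l$ that involve no $\theta_j$ or $\theta_j'$ with $j\le l$
sum to $1$ when $\theta'=\theta$.
\end{enumerate}
\end{definition}

\begin{mdframed}
\begin{prop}[Multiscale designs]\label{prop:multi}
Let $g_0,\dots,g_{N-1}$ be admissible, and let $W$ be a positive trigonometric
polynomial on $\T^{N+1}$ with $W(-\theta)=W(\theta)$. In both settings, for
$1\le k\le m/\ln m$,
\[
\LG\le\sup_{\theta,\phi}\Bigl[a|\cos\phi|+\frac b{N\,W(\theta)}\sum_{l=0}^{N-1}
\Bigl\langle W(\theta')\bigl|\Re\bigl(e^{i(\phi+\theta_0-\theta_0')}g_l\bigr)\bigr|
\Bigr\rangle_l\Bigr]+C.
\]
The constant $C$ depends only on $N$ and on upper bounds for the degrees and for
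$|g_l|$, $W$ and $1/W$.
\end{prop}
\end{mdframed}

\begin{example}[Two scales]\label{ex:two}
Let $N=2$, $\xi=2\theta_0+\theta_1$ and $0<\delta\le\frac1{100}$. The kernels
\begin{align*}
g_0&=1-4\delta e^{i\xi}-12\delta e^{i(\theta_1+2\theta_0')},\\
g_1&=1+16\delta e^{i\xi}+10\delta e^{i(\theta_1+2\theta_0')}+25\delta^2e^{2i\xi}
\end{align*}
are admissible. Together with $W=1+6\delta\cos\xi$, they give
Theorem~\ref{thm:gls} (ii). The coefficients are chosen so that all terms of
order $\delta$ cancel and the term of order $\delta^2$ is negative at $\phi=0$.
\end{example}

For Theorem~\ref{thm:gls} (iii) we take many scales and make their contributions
triangular. A suitable weight $W$ then leaves a total of order $b/N$.

\appendix
\section{Proofs}\label{sec:proofs}

We write $\AM[f]=\frac1{2\pi}\int_0^{2\pi}f$ for the mean and
$\GM[f]=\exp\AM[\ln|f|]$ for the geometric mean. By Jensen's formula, a
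polynomial $p$ satisfies $\GM[p(e^{ix})]\ge|p(0)|$, with equality if it has no
zeros in the open disc.

\subsection{Kernels and inequalities}

\subsubsection{Proof of Lemma \ref{lem:kernel}: Kernel representation}

In the Fourier setting, Lagrange's formula reads
\begin{equation}\label{eq:lagrange}
f(x)=\sum_j\frac{f(x_j)\,\omega(x)}{2\omega'(x_j)\sin\frac{x-x_j}2},
\qquad f\in\cT_{n-1}.
\end{equation}
Take any $Q\in\cT_m\otimes\cT_k$ and define $\ell_j$ by the quotient in
\eqref{eq:ell}. Applying \eqref{eq:lagrange} to $f=p\,Q(x,\cdot)$ gives, away
from the points $x_j$,
\begin{equation}\label{eq:repro}
p(x)Q(x,x)=\omega(x)\sum_jp(x_j)\ell_j(x),\qquad p\in\Phi.
\end{equation}
If $Q(x,x)=\omega(x)$, then $Q(\cdot,x_j)$ vanishes at $x_j$, so
$\ell_j\in\Phi$. By \eqref{eq:repro}, the $\ell_j$ define a regression.

For the converse, apply \eqref{eq:lagrange} to $y\mapsto f(y)\sin\frac{x-y}2$.
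This gives $\sum_jf(x_j)/\omega'(x_j)=0$ for $f\in\cT_{n-2}$. By a dimension
count, the vectors that annihilate the samples of $\cT_{m-2}$ are therefore
exactly $(q(x_j)/\omega'(x_j))_j$ with $q\in\cT_k$.

For a regression, the vector $(2\sin\frac{x-x_j}2\,\ell_j(x))_j$ has this
property. Indeed, for $f\in\cT_{m-2}$ the function
$y\mapsto f(y)\sin\frac{x-y}2$ lies in $\Phi$ and vanishes at $x$. This defines
$Q(x,\cdot)\in\cT_k$. It depends linearly on the vector, so
$Q\in\cT_m\otimes\cT_k$, and \eqref{eq:repro} gives $Q(x,x)=\omega(x)$.

The algebraic proof is the same, with $x-y$ in place of $2\sin\frac{x-y}2$ and
polynomials of degree at most $d$ in place of $\cT_d$. \qed

\subsubsection{Proof of Lemma \ref{lem:rank}: The WLS kernel has rank at most two}

We use the Christoffel--Darboux formulas and two facts about zeros. Consecutive
orthogonal polynomials on the line have strictly interlacing zeros, and
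orthogonal polynomials on the circle have all zeros in the open disc
\citep[\S\S3.2, 3.3, 11.4]{szego}. For a measure with $n$ atoms these statements
hold in all degrees below $n$.

Let $\mu_j>0$ be the weights. Put $\zeta_j=e^{ix_j}$ in the Fourier setting and
$\zeta_j=x_j$ in the algebraic setting, and let
$\Omega(\zeta)=\prod_j(\zeta-\zeta_j)$. Let $p_l$ be the orthonormal polynomials
of $\sum_j\mu_j\delta_{\zeta_j}$. The vector $(\mu_j\overline{p_l(\zeta_j)})_j$
annihilates the polynomials of degree below $l$. Hence
\[
\mu_j\overline{p_l(\zeta_j)}=f_{n-1-l}(\zeta_j)/\Omega'(\zeta_j)
\]
for a nonzero polynomial $f_{n-1-l}$ of degree at most $n-1-l$. With
$\mu_j^*=1/(\mu_j|\Omega'(\zeta_j)|^2)$ we get
\[
\sum_j\mu_j^*\zeta_j^d\,\overline{f_{n-1-l}(\zeta_j)}
=\sum_j\frac{\zeta_j^d\,p_l(\zeta_j)}{\Omega'(\zeta_j)}=0
\qquad\text{for }0\le d<n-1-l.
\]
So $f_d$ is an orthogonal polynomial of exact degree $d$ for the weights
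$\mu_j^*$.

In the algebraic setting, $(x-x_j)\ell_j(x)$ is a fixed multiple of
$\mu_j[p_m(x)p_{m-1}(x_j)-p_{m-1}(x)p_m(x_j)]$. Since $Q(x,\cdot)$ is determined
by its values at the $n>k$ points, we may take $F=(f_k,f_{k-1})$. By
interlacing, $F$ does not vanish and $f_{k-1}/f_k$ has simple real poles with
residues of one sign. It therefore maps the upper half-plane into a half-plane.

In the Fourier setting,
\[
\sin\tfrac{x-x_j}2\,\ell_j(x)=\mu_j\Im\bigl(H(x)\overline{H(x_j)}\bigr),
\qquad H(x)=e^{-imx/2}p_m(e^{ix}).
\]
Moreover, $\zeta_j\Omega'(\zeta_j)$ is a fixed multiple of
$e^{inx_j/2}\omega'(x_j)$. Thus $\omega'(x_j)\mu_j\overline{H(x_j)}$ is a fixed
multiple of $F(x_j)$, where
\[
F(y)=F_1(y)+iF_2(y)=e^{-iky/2}e^{iy}f_{k-1}(e^{iy}).
\]
As before, $Q(x,\cdot)$ lies in the span of $F_1,F_2\in\cT_k$. All zeros of
$f_{k-1}$ are in the open disc. So $F$ does not vanish, and $F/\overline F$ is a
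Blaschke product $\mathcal B$ of degree $k$ in $e^{iy}$. Finally,
$F_2/F_1=i(1-\mathcal B)/(1+\mathcal B)$ maps the disc into the upper
half-plane. \qed

\subsubsection{Proof of Lemma \ref{lem:poisson}: Poisson bound}

Let $I(q)$ be the integral in the lemma, and let $R_q=\hat q/\hat\omega$. Since
$d<n$, partial fractions give
\[
R_q(z)=\sum_j\frac{c_j}{1-ze^{-iy_j}},\qquad
|c_j|=\frac{|q(y_j)|}{|\omega'(y_j)|}.
\]
Consequently $R_q(z)-R_q(1/\bar z)=\sum_jc_j\Poi_r(x-y_j)$. Since $\omega$ is
real, $|R_q(1/\bar z)|=|z|^{n-d}|R_{\bar q}(z)|$. Hence
\[
2I(q)\ge|R_q(z)|-e^{-(n-d)r}|R_{\bar q}(z)|.
\]
We have $I(\bar q)=I(q)$. Applying the inequality to whichever of $q$ and
$\bar q$ has the larger $|R(z)|$ proves the first bound.

Now let $q$ be real with $q(x)\ne0$. Among the minimizers of $I$ on
$\{p\in\cT_d:p(x)=q(x)\}$, choose $q_*$ that vanishes at as many $y_j$ as
possible. Suppose it vanishes at fewer than $d$ of them. Then some nonzero
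$p\in\cT_d$ vanishes at these points and at $x$. The function
$t\mapsto I(q_*+tp)$ is affine, and hence constant, until a further zero
appears. This happens for some $t$, because $p$ cannot vanish at all $n>d$
points. That contradicts the choice of $q_*$.

So all $d$ zeros $\zeta$ of $\hat q_*$ lie on the unit circle. They satisfy
$|z-\zeta|\ge e^{-r/2}|e^{ix}-\zeta|$, which gives
$|\hat q_*(z)|\ge e^{-dr/2}|q(x)|$. Since $I(q)\ge I(q_*)$, the second bound
follows from the first. \qed

\subsubsection{Proof of Lemma \ref{lem:zonoid}: Zonoid inequality}

\step1{A bound for convex bodies}
Let $Z\subset\mathbb C$ be a symmetric convex body with real-analytic boundary
of positive curvature. Let $\rho$ be its radial function, and let $\varkappa$ be
its radius of curvature as a function of the normal angle. Let $\varphi$ be the
Riemann map from the disc onto the interior of $Z$ with $\varphi(0)=0$ and
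$\varphi'(0)>0$. It is odd and extends conformally across the circle. We claim
\begin{equation}\label{eq:convex}
\GM[\varkappa]\le\varphi'(0)\le\GM[\rho].
\end{equation}

The right inequality is classical \citep[cf.][]{marcus}. To see it, write
$\ln(\varphi(z)/z)=u+iv$. The polar angle of $\varphi(e^{it})$ is $t+v(e^{it})$,
so by Green's formula
\[
\AM[\ln\rho]=\frac1{2\pi}\int u\,(dt+dv)
=\ln\varphi'(0)+\frac1{2\pi}\iint_{|z|<1}|\nabla u|^2\ge\ln\varphi'(0).
\]

For the left inequality, write
$\ln(\varphi'(z)/\varphi'(0))=\sum_{j\ge1}c_jz^{2j}$. Let $X(t)$ be the real
part of this series at $z=e^{it}$, and put $S=\sum_jj|c_j|^2$. The normal angle
$t+\arg\varphi'(e^{it})$ has derivative
\[
p(t)=1+\Re\sum_j2jc_je^{2ijt}>0.
\]
Thus $\AM[p]=1$ and $\AM[Xp]=S$. The radius of curvature is $|\varphi'|/p$, so
\[
\AM[\ln\varkappa]=\ln\varphi'(0)+S-\AM[p\ln p].
\]
The first Lebedev--Milin inequality \citep[\S5.1]{duren} states that
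$\AM\bigl[|\exp\sum_jc_je^{ijt}|^2\bigr]\le\exp\sum_jj|c_j|^2$. Hence
$\AM[e^{2X}]\le e^S$. By Jensen's inequality for the density $p$,
\[
\AM[p\ln p]\ge2\AM[Xp]-\ln\AM[e^{2X}]\ge S.
\]
This proves \eqref{eq:convex}.

\step2{The case $\epsilon=0$}
An invertible linear map applied to $U$ does not change $\|U\|_Z$. So we may
assume that $U_2/U_1$ is standard Cauchy, that is, the direction of $U$ is
uniform modulo $\pi$. Let $f(t)$ be the conditional expectation of $|U|$ given
the direction $t$. Then $h_Z(e^{i\psi})=\AM[f\,|\cos(\psi-\cdot)|]$, and Jensen's
inequality gives
\[
\E\ln\|U\|_Z=\E\ln|U|-\AM[\ln\rho]\le\AM[\ln f]-\AM[\ln\rho].
\]
Replacing $f$ by its Poisson integral at radius $e^{-r}$ does not decrease
$\AM[\ln f]$. The corresponding radial functions converge uniformly to $\rho$ as
$r\to0$. It therefore suffices to treat positive real-analytic $f$. In that case
\[
\varkappa=h_Z+h_Z''=\tfrac2\pi f(\cdot+\tfrac\pi2),
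\]
and \eqref{eq:convex} gives $\AM[\ln f]-\AM[\ln\rho]\le\ln\frac\pi2$.

\step3{The general case}
Couple $U_2/U_1$ with a Cauchy variable so that they agree on an event $A$ of
probability $1-\epsilon$. Let $U'=U$ on $A$. Outside $A$, let $U'$ be a boundary
point of $Z$ whose slope is the Cauchy variable. The zonoid $Z'$ of $U'$
satisfies $Z'\subseteq(1+\epsilon)Z$. By Step 2,
\[
\E[\mathbf 1_A\ln\|U\|_Z]=\E\ln\|U'\|_Z\le\ln\tfrac\pi2+\epsilon.
\]
An Auerbach basis provides $\gamma_1,\gamma_2$ with
$h_Z(\gamma_1)=h_Z(\gamma_2)=1$ and
$\|U\|_Z\le|\langle\gamma_1,U\rangle|+|\langle\gamma_2,U\rangle|$. Hence
$\E\|U\|_Z\le2$. By $\ln t\le\sqrt t$ and the Cauchy--Schwarz inequality, the
complement of $A$ contributes at most $\sqrt{2\epsilon}$. \qed

\subsection{Lower bounds}

\subsubsection{Proof of Theorem \ref{thm:gls} (i): Lower bound for all regressions}
\label{sec:lower}

We may assume that $m$ is large. Fix a regression with Lebesgue constant
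$\Lambda$ on exactly $m+k_0$ points, where $0\le k_0\le k$. Put
\[
h=\frac{\ln m}m\qquad\text{and}\qquad r_0=\frac1{\ln^2m}.
\]

\step1{A common setting}
In the algebraic setting we may assume that all points are interior. Indeed, for
$\lambda<1$ the points $\lambda x_j$ and the functions $\ell_j(\cdot/\lambda)$
form a regression, whose Lebesgue constant tends to $\Lambda$ as $\lambda\to1$.
This change also preserves WLS.

We now write the points as $\cos x_j$ with $x_j\in(0,\pi)$, and compose
$\omega$, $Q$ and $\ell_j$ with the cosine without changing their names. Up to
sign, $\omega$ then has the form required in Lemma~\ref{lem:poisson}. We use the
$\nu$ and $w_r$ of that lemma and the following notation.
\begin{center}
\begin{tabular}{lll}
\toprule
&Fourier&algebraic\\
\midrule
zeros $Y_j$ of $\omega$ belonging to the $j$-th point&$\{x_j\}$&$\{x_j,-x_j\}$\\
space containing $Q$&$\cT_m\otimes\cT_{k_0}$&$\cT_{2m}\otimes\cT_{2k_0}$\\
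$D$&$m/2$&$m$\\
$s(x)$&$1$&$|\sin x|$\\
$d_j(x)$&$\sin\frac{x-x_j}2$&$\frac12(\cos x-\cos x_j)$\\
\bottomrule
\end{tabular}
\end{center}
In both settings $|d_j'|/D\le s/m$ and $\GM[w_r]=\frac12$. By
Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:atoms}
Q(x,y)\,s(y)\,\nu(\{y\})=\pm d_j(x)\ell_j(x)\qquad\text{for }y\in Y_j,
\end{equation}
with a sign that does not depend on $x$.

\step2{The contribution of one scale}
Let $V=Q+\frac iD\partial_xQ$. Choose a measurable unimodular $e(x)$ with
$V(x,x)=e(x)|V(x,x)|$, and put $q_x=\Re(\overline{e(x)}V(x,\cdot))$. Then
$q_x(x)=|V(x,x)|$. Where $s(x)\neq0$, define
\begin{align*}
\sigma_r(x)&=\frac1{s(x)}\int\Poi_r(x-y)\,|q_x(y)|\,s(y)\,\nu(dy),\\
\tau_r(x)&=\frac1{s(x)}\int\Poi_r(x-y)\,|V(x,y)|\,s(y)\,\nu(dy).
\end{align*}
Apply Lemma~\ref{lem:poisson} to $q_x(y)$ in the Fourier setting and to
$q_x(y)\sin y$ in the algebraic setting. For all $x$ and $t$, this gives
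\begin{equation}\label{eq:local}
\int\Poi_r(t-y)|q_x(y)|s(y)\,\nu(dy)
\ge(1-e^{-mr})\,e^{-(k_0+1)r}\,|q_x(t)|\,s(t)\,w_r(t).
\end{equation}

Consider the coefficient of $Q$ at the lowest frequency in both variables. Since
$Q(x,x)=\omega(x)$, it equals the lowest coefficient of $\omega$ and has modulus
$1$. The corresponding coefficient of $V$ has modulus $2$. Let $\hat V(x,z)$ be
the polynomial associated with $V(x,\cdot)$. For every $r\ge0$, the function
$e^{iDx}\hat V(x,e^{-r+ix})$ is a polynomial in $e^{ix}$ whose constant term is
that coefficient. Hence
\begin{equation}\label{eq:jensen}
\GM[\hat V(x,e^{-r+ix})]\ge2,\qquad\text{and in particular}\qquad
\GM[V(x,x)]\ge2.
\end{equation}

Now use \eqref{eq:local} with $t=x$ for $\sigma_r$, and the complex case of
Lemma~\ref{lem:poisson} for $\tau_r$. We obtain
\begin{equation}\label{eq:scales}
\GM[\sigma_r]\ge(1-e^{-mr})e^{-(k_0+1)r}
\qquad\text{and}\qquad
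\GM[\tau_r]\ge1-e^{-mr}.
\end{equation}
In the algebraic setting, the second bound involves the extra factor
$|z^2-1|/(2|\sin x|)$, whose geometric mean is $1$.

\step3{The Bernstein--Szeg\H{o} inequality}
A real trigonometric polynomial $p$ of degree at most $D$ satisfies
$|p+\frac iDp'|\le\|p\|_\infty$ \citep[Ch.~4, Thm.~1.1]{devore}. Fix $x$ and put
$v_j=\overline{e(x)}\,(\ell_j(x)+\frac iD\ell_j'(x))$. Applying the inequality
to all sums $\sum_j\pm\ell_j$ gives
\[
\sum_j|\Re(e^{-i\phi}v_j)|\le\Lambda\qquad\text{for every }\phi.
\]
Direct integration, separately for $|\cos\beta|\ge\sin\psi$ and
$|\cos\beta|\le\sin\psi$, shows that
\[
\max\{|\cos\beta|,\sin\psi\}
=\frac{\sin\psi}2\int_{-\psi}^\psi|\cos(\beta-\phi)|\,d\phi
+\frac{\cos\psi}2\sum_\pm|\cos(\beta\pm\psi)|.
\]
Take $\beta=\arg v_j$, multiply by $|v_j|$ and sum over $j$. The numbers
$N_j=\max\{|\Re v_j|,|v_j|\sin\psi\}$ then satisfy
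\begin{equation}\label{eq:lens}
\sum_jN_j\le(\cos\psi+\psi\sin\psi)\,\Lambda.
\end{equation}
By \eqref{eq:atoms} and its derivative in $x$,
\begin{equation}\label{eq:pointwise}
\max\{\sigma_r(x),\tau_r(x)\sin\psi\}
\le\sum_j\Bigl(N_j\frac{|d_j(x)|}{s(x)}+\frac{|\ell_j(x)|}m\Bigr)
\sum_{y\in Y_j}\Poi_r(x-y).
\end{equation}

\step4{Summing the scales}
Let $\varrho(dr)=dr/(\pi\sinh\frac r2)$. The substitution $u=\sinh\frac r2$
gives
\[
J(t):=\int_h^{r_0}\Poi_r(t)\,\varrho(dr)
=\frac2\pi\int_{\sinh(h/2)}^{\sinh(r_0/2)}\frac{du}{u^2+\sin^2\frac t2}
\le\min\Bigl\{\frac1{|\sin\frac t2|},\ \frac2h,\ \frac{r_0}{\sin^2\frac t2}\Bigr\}.
\]
We claim that
\[
\frac{|d_j(x)|}{s(x)}\sum_{y\in Y_j}J(x-y)\le\Gamma(x):=1+\frac{2r_0}{|\sin x|}.
\]
In the Fourier setting the left side is at most $1$. In the algebraic setting we
may take $x\in(0,\pi)$ by symmetry. With $s_\pm=|\sin\frac{x\pm x_j}2|$, we have
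$|d_j|=s_-s_+$ and $s_-\le s_+\le\sin x+s_-$. So
$|d_j|J(x-x_j)\le\sin x+r_0$ and $|d_j|J(x+x_j)\le r_0$, which proves the claim.

Integrating \eqref{eq:pointwise} and using \eqref{eq:lens}, we get
\[
\int_h^{r_0}\max\{\sigma_r(x),\tau_r(x)\sin\psi\}\,\varrho(dr)
\le\Gamma(x)(\cos\psi+\psi\sin\psi)\Lambda+\frac{4\Lambda}{\ln m}.
\]
Divide by $\Gamma(x)$, average over $x$, and bound arithmetic means from below
by geometric means. We have $\cos\psi+\psi\sin\psi\ge1$. Also
$\GM[\Gamma]=1+\bigO(\sqrt{r_0})$, because $\ln(1+t)\le\sqrt t$. Therefore
\begin{equation}\label{eq:master}
\int_h^{r_0}\max\{\GM[\sigma_r],\GM[\tau_r]\sin\psi\}\,\varrho(dr)
\le\Bigl(1+\frac C{\ln m}\Bigr)(\cos\psi+\psi\sin\psi)\,\Lambda.
\end{equation}

The density of $\varrho$ is $\frac2{\pi r}+\bigO(r)$. By \eqref{eq:scales}, the
part of the integral with $r\le1/k$ is at least $a-\bigO(\ln\ln m)$. The part
with $r>1/k$ is at least $b\sin\psi-\bigO(\ln\ln m)$. Since
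$a+b\in\bigO(\ln m)$, the factor $1+C/\ln m$ costs only a constant. \qed

\subsubsection{Proof of Theorem \ref{thm:wls}: Lower bound}

If $k>m/\ln^2m$, then $a\in\bigO(\ln\ln m)$ and Theorem~\ref{thm:gls} (i) with
$\psi=\frac\pi2$ suffices. So let $k\le m/\ln^2m$, and use the notation of
Section~\ref{sec:lower} for a WLS regression. We will show that
\begin{equation}\label{eq:far}
\GM[\sigma_r]\ge\frac2\pi-\bigO\Bigl(\frac1{\ln m}\Bigr)
\qquad\text{for }h<r\le r_0.
\end{equation}
The theorem then follows from \eqref{eq:master} with $\psi=0$, using
\eqref{eq:scales} for $r\le1/k$ and \eqref{eq:far} for $r>1/k$. For $k_0=0$, the
bound \eqref{eq:far} follows from \eqref{eq:scales}. Assume $k_0\ge1$.

\step1{Reduction to zonoids}
Take $F$ from Lemma~\ref{lem:rank}, composed with the cosine in the algebraic
setting. Both $Q(x,\cdot)$ and $\partial_xQ(x,\cdot)$ lie in the span of
$F_1,F_2$. So $q_x=\langle\gamma(x),F\rangle$ for some $\gamma(x)\in\R^2$.

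Put $U=s\,w_hF$ and $r'=(r-h)/2$. Let $Z_t$ be the zonoid of $U(y)$ when $y$ has
density $\frac1{2\pi}\Poi_{r'}(t-y)$. It has interior points because $F_2/F_1$
is not constant. The Poisson kernels form a convolution semigroup and
$r=r'+r'+h$. Thus \eqref{eq:local} at scale $h$ gives
\[
s(x)\sigma_r(x)\ge\frac\vartheta{2\pi}\int_0^{2\pi}\Poi_{r'}(x-t)\,
h_{Z_t}(\gamma(x))\,dt,
\]
where $\vartheta=(1-e^{-mh})e^{-(k_0+1)h}=1-\bigO(1/\ln m)$. By the definition
of the support function,
\[
h_{Z_t}(\gamma(x))\ge\frac{\langle\gamma(x),U(x)\rangle}{\|U(x)\|_{Z_t}}
=\frac{|V(x,x)|\,s(x)\,w_h(x)}{\|U(x)\|_{Z_t}}.
\]
Take logarithms, apply Jensen's inequality in $t$, and average over $x$. By
\eqref{eq:jensen} and $\GM[w_h]=\frac12$,
\begin{equation}\label{eq:reduce}
\ln\GM[\sigma_r]\ge\ln\vartheta-\frac1{2\pi}\int_0^{2\pi}
\Bigl[\frac1{2\pi}\int_0^{2\pi}\Poi_{r'}(t-x)\ln\|U(x)\|_{Z_t}\,dx\Bigr]dt.
\end{equation}
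The bracket is the expectation that appears in Lemma~\ref{lem:zonoid}.

\step2{The law of the slope}
The density $\frac1{2\pi}\Poi_{r'}(t-\cdot)$ is harmonic measure of the disc at
$z=e^{-r'+it}$. In the Fourier setting, Lemma~\ref{lem:rank} shows that
$U_2/U_1=F_2/F_1$ sends it to harmonic measure of a half-plane. This is a Cauchy
law, so $\epsilon=0$.

In the algebraic setting, the law of $\cos y$ is harmonic measure of the
complement of $[-1,1]$ in the Riemann sphere at $\zeta=\frac12(z+1/z)$. Let
$\sin t\ne0$. By the maximum principle, this law dominates on $[-1,1]$ the
harmonic measure of the half-plane containing $\zeta$. The latter is a Cauchy
law, and it gives $[-1,1]$ the mass
\[
\frac1\pi\Bigl|\arg\frac{\zeta-1}{\zeta+1}\Bigr|
=\frac2\pi\arctan\frac{|\sin t|}{\sinh r'}\ge1-\frac{r_0}{|\sin t|}.
\]
By Lemma~\ref{lem:rank}, the rational function $F_2/F_1$ maps Cauchy laws to
Cauchy laws. So $\epsilon\le r_0/|\sin t|$.

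In both settings, Lemma~\ref{lem:zonoid} bounds the bracket in \eqref{eq:reduce}
by $\ln\frac\pi2+3\sqrt{r_0/|\sin t|}$. Its mean over $t$ is
$\ln\frac\pi2+\bigO(1/\ln m)$. This proves \eqref{eq:far}. \qed

\subsection{Upper bounds}

\subsubsection{Proof of Lemma \ref{lem:grid}: Modulated grids}

Constants in this proof depend on $B$. Let $n=m+k$.

\step1{The regression}
Let $E$ be the convolution of $e^G$ with a Jackson kernel of degree between
$m/4$ and $m/2$. Then $E$ has frequencies in $[0,m/2]$, and $|E-e^G|\le Ck/m$
and $|E'|\le Ck$. For large $m$, it follows that $E$ has a periodic argument
with derivative $\bigO(k)$. Put
\[
\phi(x)=\arg E(x)-\tfrac{nx}2,\qquad
\omega(x)=\Re\bigl(e^{-inx/2}E(x)\bigr)=|E(x)|\cos\phi(x).
\]
We have $\phi'=-\frac n2(1+\bigO(k/m))$, and $\phi$ decreases by $n\pi$ over a
period. So $\omega\in\cT_n$ has exactly $n$ simple zeros $x_j$, with gaps
$\frac{2\pi}n(1+\bigO(k/m))$. It is a constant multiple of their node
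polynomial. Define
\[
Q(x,y)=\Re\bigl(e^{-imx/2-iky/2}E(x)g(x,y)\bigr).
\]
For large $m$ we have $Q\in\cT_m\otimes\cT_k$, and $Q(x,x)=\omega(x)$. By
Lemma~\ref{lem:kernel}, the quotient in \eqref{eq:ell} defines a regression.

If $G$ has real coefficients, then so does $E$, and $\omega$ is even. For $G=0$
and $g=1$ we get $\ell_j(x)=\sin\frac{m(x-x_j)}2\big/\bigl(n\sin\frac{x-x_j}2\bigr)$,
which is OLS.

\step2{The Lebesgue function}
Fix $x$, write $\phi=\phi(x)$, and take $t_j\equiv x-x_j$ in $[-\pi,\pi]$. Since
$|\omega'(x_j)|=|E(x_j)\phi'(x_j)|$,
\[
|\ell_j(x)|=\bigl(1+\bigO(\tfrac km)\bigr)\frac{f(t_j)}{n|\sin\frac{t_j}2|},
\qquad
f(t)=\frac{w(x-t)}{w(x)}\bigl|\Re\bigl(e^{i\phi+ikt/2}g(x,x-t)\bigr)\bigr|.
\]
The function $f$ is bounded, and it is $Ck$-Lipschitz by Bernstein's inequality.
Also $f(0)=|\cos\phi|$. Using $Q(x_j,x_j)=0$ and $|\partial_xQ|\le Cm$ for small
$t_j$, we get
\begin{equation}\label{eq:decay}
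|\ell_j(x)|\le C\min\{1,(m|t_j|)^{-1}\}.
\end{equation}
So the points with $|t_j|\le20/n$ or $|t_j|\ge1$ contribute $\bigO(1)$.

Compare each other term with the integral of $f(t)/(2\pi|\sin\frac t2|)$ over an
adjacent gap. The error is
$\bigO\bigl(\frac km(n|t_j|)^{-1}+(n|t_j|)^{-2}\bigr)$. These errors sum to
$\bigO(\frac km\ln m+1)=\bigO(1)$. Hence
\[
\sum_j|\ell_j(x)|=\int_{1/m\le|t|\le1}f(t)\frac{dt}{\pi|t|}+\bigO(1).
\]
For $|t|\le1/k$ we have $f(t)=|\cos\phi|+\bigO(k|t|)$. This range contributes
$a|\cos\phi|+\bigO(1)$. \qed

\subsubsection{Proof of Theorem \ref{thm:wls}: Upper bound}

Let $k\le m/\ln m$, and take $G=0$ and $g=1$ in Lemma~\ref{lem:grid}. The mean
of $|\cos|$ is $\frac2\pi$, so the integral equals $\frac2\pi b+\bigO(1)$. This
settles the Fourier setting. In the algebraic setting, apply this result in
dimension $2m-1$ with $2(m+k)$ points and restrict to even functions. The
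restriction is OLS on the zeros of the Chebyshev polynomial of degree $m+k$.

For larger $k$, use only $\lfloor m/\ln m\rfloor$ additional points. This
changes $a$ and $b$ by $\bigO(\ln\ln m)$. \qed

\subsubsection{Proof of Proposition \ref{prop:multi}: Multiscale designs}

Constants in this proof have the dependence stated in the proposition. For
bounded $k$ the claim follows from the preceding upper bound, so assume that $k$
is large. Steps 1--3 concern the Fourier setting.

\step1{Frequencies}
Decreasing $k$ by a bounded factor, we may assume $k=2R^N$ for a large integer
$R$. Put $L_j=R^{N-j}$ and $L=(L_0,\dots,L_N)$. We substitute $\theta=Lx$ and
$\theta'=Ly$.

By (G1), each monomial becomes $e^{i(\xi x+\zeta y)}$ with $0\le\xi\le Ck$ and
$0\le\zeta\le k$. If it involves a variable of index at most $l$, then
$\max\{\xi,\zeta\}\ge L_l/2$.

Let $c_{\mathbf n}$ be the Fourier coefficients of $\ln W$. They are real and
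satisfy $\sum(1+|\mathbf n|)|c_{\mathbf n}|\le C$. The function
\[
G(x)=-\sum_{\mathbf n\cdot L=0}c_{\mathbf n}
-2\sum_{\mathbf n\cdot L>0}c_{\mathbf n}e^{i(\mathbf n\cdot L)x}
\]
meets the assumptions of Lemma~\ref{lem:grid}, and $w(x)=W(Lx)$.

\step2{Gluing the kernels}
Let $g_{-1}=1$. Call a term of $g_l-g_{l-1}$ \emph{slow} if it involves no
variable of index at most $l$, and \emph{fast} otherwise.

The slow terms sum to zero on the diagonal. Indeed, those from $g_l$ sum to $1$
by (G2). For those from $g_{l-1}$ with $l\ge1$, average its identity (G2) over
$\theta_l$. By (G1), the frequencies of $\theta_l$ and $\theta_l'$ in that
identity are nonnegative. So exactly the slow terms survive, and they also sum
to $1$. Consequently, the slow part of $g_l-g_{l-1}$ is $\bigO(L_{l+1}|x-y|)$.

Let $\Delta_l(t)$ be the average of $e^{ijt}$ over the integers
$0\le j\le L_l/2$. For $|t|\le\pi$,
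\[
|1-\Delta_l(t)|\le L_l|t|\qquad\text{and}\qquad|\Delta_l(t)|\le\frac C{L_l|t|}.
\]
Multiply each fast term of $g_l-g_{l-1}$ by $1-\Delta_l(x-y)$ if
$\zeta\ge L_l/2$. Otherwise $\xi\ge L_l/2$, and we multiply by
$1-\Delta_l(y-x)$. In both cases the $x$-frequencies remain nonnegative and the
$y$-frequencies remain in $[0,k]$.

Let $g$ be $1$ plus the sum of these modified differences over $0\le l<N$. Then
$g(x,x)=1$, and $g$ meets the assumptions of Lemma~\ref{lem:grid}. For
$1/L_l\le|t|\le1/L_{l+1}$, telescoping gives
\begin{equation}\label{eq:glue}
g(x,x-t)=g_l(Lx,L(x-t))+\bigO\Bigl(\frac1{L_l|t|}+L_{l+1}|t|\Bigr).
\end{equation}

\step3{Averaging}
Consider the integral of Lemma~\ref{lem:grid} over $1/L_l\le|t|\le1/L_{l+1}$,
and note that $kt/2=\theta_0-\theta_0'$. The error in \eqref{eq:glue}
contributes $\bigO(1)$. So does replacing $\theta_j'$ by $\theta_j$ for $j>l$.
What remains is a bounded Lipschitz function of $(\theta_0',\dots,\theta_l')$,
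integrated against $dt/(\pi|t|)$.

On every interval of length $2\pi/L_l$, its mean is within $\bigO(1/R)$ of its
mean over $\T^{l+1}$. To see this, average out $\theta_0',\dots,\theta_l'$ in
turn. During one period of a variable, the slower ones move by $\bigO(1/R)$.

Replacing $1/|t|$ by a constant on each such interval costs $\bigO(1)$ in total.
The range has measure $\frac2\pi\ln R=b/N+\bigO(1)$, and $(\ln R)/R$ is bounded.
The integral therefore equals the $l$-th term in the proposition at $\theta=Lx$,
up to $\bigO(1)$. Summing over $l$ proves the Fourier case.

\step4{The algebraic setting}
Apply the construction in dimension $2m-1$, which changes $a$ by $\bigO(1)$. The
points are symmetric, so they have at most $m+k$ distinct cosines. Map $f$ to
the even part of $\mathrm P(f\circ\cos)$. This is an algebraic regression on
those cosines, and its Lebesgue constant is at most $\Lambda(\mathrm P)$. \qed

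\subsubsection{Proof of Theorem \ref{thm:gls} (ii): Strict gain}

We apply Proposition~\ref{prop:multi} to Example~\ref{ex:two}. Its constant is
uniform in $\delta$. Conjugating the term that contains $e^{2i\theta_0'}$ gives
\[
\Re\bigl(e^{i(\phi+\theta_0-\theta_0')}g_l\bigr)
=\Re\bigl(e^{i(\phi+\theta_0-\theta_0')}D_l\bigr),
\]
where
\begin{align*}
D_0&=1-4\delta e^{i\xi}-12\delta e^{-i(\xi+2\phi)},\\
D_1&=1+16\delta e^{i\xi}+10\delta e^{-i(\xi+2\phi)}+25\delta^2e^{2i\xi}.
\end{align*}
We have $\AM[|\cos t|]=\frac2\pi$ and $\AM[|\cos t|\cos2t]=\frac2{3\pi}$. For
$l=0$ the variable $\theta_1'$ equals $\theta_1$. For $l=1$ it is averaged,
which replaces $W(\theta')$ by $1$. The expression under the supremum is
therefore $a|\cos\phi|+\frac2\pi bS$, with
\[
S=\frac{|D_0|\bigl(1+2\delta\cos(\xi+2\phi+2\arg D_0)\bigr)+|D_1|}
{2+12\delta\cos\xi}.
\]
The coefficient of $\delta$ in the numerator is
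\[
(-4+16)\cos\xi+(-12+2+10)\cos(\xi+2\phi)=12\cos\xi.
\]
Hence $S=1+\delta^2S_2(\xi,\phi)+\bigO(\delta^3)$, where $S_2$ is smooth and
$\pi$-periodic in $\phi$.

At $\phi=0$ we have, up to $\bigO(\delta^3)$,
\begin{align*}
|D_0|&=1-16\delta\cos\xi+32\delta^2\sin^2\xi,\\
2\delta\cos(\xi+2\arg D_0)&=2\delta\cos\xi-32\delta^2\sin^2\xi,\\
|D_1|&=1+26\delta\cos\xi+18\delta^2\sin^2\xi+25\delta^2\cos2\xi.
\end{align*}
The coefficient of $\delta^2$ in the numerator is thus
$-32\cos^2\xi+18\sin^2\xi+25\cos2\xi=-7$. So $S_2(\xi,0)=-\frac72$, and
$S_2\le-\frac72+C|\sin\phi|$. With $|\cos\phi|\le1-\frac12\sin^2\phi$, we obtain
\begin{align*}
a|\cos\phi|+\tfrac2\pi bS
&\le a+\tfrac2\pi b-\tfrac7\pi b\delta^2+Cb\delta^3
+Cb\delta^2|\sin\phi|-\tfrac a2\sin^2\phi\\
&\le a+\tfrac2\pi b-b\delta^2\Bigl(\frac7\pi-C\delta-\frac{C^2b\delta^2}{2a}\Bigr).
\end{align*}
Choose $\delta^2=c\min\{1,a/b\}$ with a small absolute constant $c$, reading
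$a/0=\infty$. The last bracket is then at least $1$, and
$b\delta^2=c\min\{a,b\}$. \qed

\subsubsection{Proof of Theorem \ref{thm:gls} (iii): Few additional points}

Fix an integer $N\ge4/\varepsilon$. Write $\theta=(u,\chi)$ and
$\theta'=(v,\chi')$ with $\chi,\chi'\in\T^N$. Let $\E_l$ average over
$\chi_1,\dots,\chi_l$, with $\E_0$ the identity. We will twice use that the
spectral radius is upper semicontinuous in the operator norm.

\step1{Two triangular families}
Choose an even continuous $\eta\colon\T\to[0,1]$ that equals $0$ near $0$ and
$1$ near $\pi$. Choose even continuous $\rho_0,\rho_1\ge0$ of mean one with
$\rho_0\eta=0$ and $\rho_1(1-\eta)=0$. For $0\le l<N$, put
\[
A_l=\eta(\chi_{l+1})\prod_{j=1}^l\rho_0(\chi_j),\qquad
B_l=(1-\eta(\chi_{l+1}))\prod_{j=1}^l\rho_1(\chi_j).
\]
Then
\begin{equation}\label{eq:partition}
\E_l(A_l+B_l)=1.
\end{equation}

Define operators on $C(\T^N)$ by $\mathsf A_lf=\E_l(A_lf)$ and
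$\mathsf B_lf=B_l\E_lf$. The factors in the variable $\chi_{l+1}$ show that
\[
\mathsf A_{l'}\mathsf A_l=0\quad\text{and}\quad\mathsf B_l\mathsf B_{l'}=0
\qquad\text{for }l<l'.
\]
The powers $\mathsf A_l^p=\eta(\chi_{l+1})^{p-1}\mathsf A_l$ and
$\mathsf B_l^p=(1-\eta(\chi_{l+1}))^{p-1}\mathsf B_l$ are bounded in $p$. In the
$p$-th powers of $\mathsf A=\sum_l\mathsf A_l$ and
$\mathsf B=\sum_l\mathsf B_l$, only products with monotone indices survive.
These powers thus have norm at most $C_N(p+1)^N$, so $\mathsf A$ and $\mathsf B$
have spectral radius at most $1$.

Now replace all $A_l$ and $B_l$ by their Fej\'er means of one high order. They
become even nonnegative trigonometric polynomials, and \eqref{eq:partition} is
preserved. The spectral radii of $\mathsf A$ and $\mathsf B$ stay below $2$.

\step2{The kernels}
For a real trigonometric polynomial $f$, let $f^+=f+i\tilde f$ be its constant
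term plus twice its terms of lexicographically positive frequency. For a large
integer $d$, put
\[
\beta_1(u)=\frac{\cos^{2d-1}u}{\AM[\cos^{2d}]},\qquad
\beta_2(u)=\frac{\sin^{2d-1}u}{\AM[\sin^{2d}]}.
\]
Up to terms of frequency at least $3$, we have $\beta_1^+=2e^{iu}$ and
$\beta_2^+=-2ie^{iu}$. Define $g_l=e^{-i(u-v)}H_l$, where
\[
H_l=\beta_1^+(u)\Re\bigl(A_l^+(\chi')e^{-iv}\bigr)
+\bigl[\beta_2^+(u)B_l(\chi)+\beta_1^+(u)\tilde B_l(\chi)\bigr]\sin v.
\]

To check admissibility, note that
\[
e^{iv}\Re(A_l^+e^{-iv})=\tfrac12\bigl(A_l^++\overline{A_l^+}e^{2iv}\bigr)
\qquad\text{and}\qquad
e^{iv}\sin v=\tfrac1{2i}(e^{2iv}-1).
\]
Also, $e^{-iu}$ times the square bracket equals $-2iB_l^+(\chi)$ plus terms of
positive frequency in $u$. This proves (G1). The part of $g_l$ that involves
neither $u$ nor $v$ is $A_l^+(\chi')+B_l^+(\chi)$. Since $\E_l$ commutes with
$f\mapsto f^+$, condition (G2) follows from \eqref{eq:partition}.

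\step3{The weight}
Consider the positive operator
$\mathsf Kf=\sum_l\langle f(\theta')|\Re H_l|\rangle_l$ on $C(\T^{N+1})$. Here
\[
\Re H_l=\beta_1(u)A_l(\chi')\cos v
+\beta_1(u)\bigl[\tilde A_l(\chi')+\tilde B_l(\chi)\bigr]\sin v
+\beta_2(u)B_l(\chi)\sin v.
\]
This expression is unchanged when all variables change sign, so $\mathsf K$
preserves even functions.

By the triangle inequality, $\mathsf Kf\le\mathsf I\,\mathsf T\,\mathsf Jf$ for
$f\ge0$. The operator $\mathsf J$ sends $f$ to the pair of means of
$f(v,\cdot)|\cos v|$ and $f(v,\cdot)|\sin v|$ over $v$. The other two are
\[
\mathsf I(f_1,f_2)=|\beta_1(u)|f_1+|\beta_2(u)|f_2,\qquad
\mathsf T=\begin{pmatrix}\mathsf A&\mathsf C\\0&\mathsf B\end{pmatrix},
\]
with $\mathsf Cf=\sum_l\bigl[\E_l(|\tilde A_l|f)+|\tilde B_l|\E_lf\bigr]$.

The triangular operator $\mathsf T$ does not depend on $d$ and has spectral
radius below $2$. The product $\mathsf J\mathsf I$ is a scalar $2\times2$ matrix
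with unit diagonal, and its other entries tend to $0$ as $d\to\infty$. For large
$d$, the spectral radius of $\mathsf T\mathsf J\mathsf I$ is therefore below
$2$. The same then holds for $\mathsf I\,\mathsf T\,\mathsf J$ and for
$\mathsf K$. Fix such a $d$.

The even continuous function $W_0=\sum_{p\ge0}2^{-p}\mathsf K^p1$ satisfies
$W_0\ge1$ and $\mathsf KW_0\le2W_0$. A Fej\'er mean of $W_0$ of high order is an
even positive trigonometric polynomial $W$ with $\mathsf KW\le3W$.

\step4{Conclusion}
All objects chosen so far depend only on $N$. We have
$|\Re(e^{i\phi}H_l)|\le|\Re H_l|+|\sin\phi|\,|H_l|$. For $k\le m/\ln m$,
Proposition~\ref{prop:multi} therefore gives
\[
\LG\le\sup_\phi\Bigl[a|\cos\phi|+\frac{3b}N+C_Nb|\sin\phi|\Bigr]+C_N
\le a+\frac{3b}N+\frac{C_N^2b^2}{2a}+C_N.
\]
Choose $\alpha_\varepsilon\le\frac12$ so small that
$k\le m^{\alpha_\varepsilon}$ implies $b/a\le2/(NC_N^2)$. Then $k\le m/\ln m$,
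and the right side is at most $a+4b/N+C_N\le a+\varepsilon b+C_N$. \qed

\end{document}
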